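# On The Order Of Capacity Events In Synchronised AIMD Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AIMD algorithm can share several resources among agents who do not communicate with one another. Ferraro et al. synchronise the resources by making each wait until all have had $N$ capacity events. Waiting equalises the number of events but leaves their order free. We ask whether this order can keep a permanent memory of the initial condition, and show that it can. Throughout, drop probabilities are Lipschitz functions of averages over $N$ events, and a full drop always has positive probability. For all $N\ge2$ and $m\ge3$ we construct a network with $m$ resources, and two agents with smooth strongly convex costs, that has exactly $2^{m-2}$ ergodic invariant measures. The construction tunes the speeds of the resources, and some tuning is unavoidable: for any fixed policy, the network is uniquely ergodic and converges exponentially for all speed vectors outside a set of Hausdorff dimension at most $m-1$. With two resources, real-time utilisation can depend on the initial condition. These results reveal a gap in the two-resource proof of Ferraro et al., and close it for all speed ratios outside a set of dimension zero.

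## 1 Introduction

A randomised allocation scheme can support a service contract only if long-run shares do not depend on how the system was started. For the Additive Increase Multiplicative Decrease (AIMD) algorithm on one resource, this is well understood [4, 11]. The dynamics contract on average, the drop probabilities are Lipschitz, and the theory of iterated function systems [2] applies. Several coupled resources are harder, because each reaches capacity at its own times. To correct an earlier analysis [1], Ferraro et al. [5] introduced a barrier: a resource that has had $N$ capacity events waits for the others.

Between two barriers the resources still race. An agent deciding whether to back off on one resource uses its current average on the others, and that average depends on which events came first. Contraction shrinks the difference between two states, but a race responds to the sign of a difference, however small. This raises the question studied here: *can the order of capacity events remember the initial condition forever?*

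Under the assumptions of [5], the answer is yes. With $m\ge3$ resources and suitably tuned speeds, a network can store $m-2$ bits of its initial state, and these bits determine the long-run allocation (Theorem 1). The coupling may be arbitrarily weak. For a fixed policy, however, such behaviour is confined to a set of speeds of codimension at least one (Theorem 2).

The second result adapts a method from deterministic piecewise contractions [7, 8, 10]. In particular, the idea of bounding an exceptional set by counting itineraries over a small range of parameters is taken from Gaivão [7]. Our coupling is a renovation argument in the sense of [3], and the use of a subspace of least dimension in Lemma 4 goes back to Furstenberg [6].

**Comment** (connection to [5]): The main theorem of [5] asserts unique ergodicity for two resources. Its proof, in the arXiv version, treats the probability of a whole round as Lipschitz because it is a product of Lipschitz functions. But the factors depend on the order of events, so the product can jump (see Section 4). That proof makes no use of the number of resources, and Theorem 1 shows that its conclusion is false for three. We do not refute the two-resource statement. We prove it for all speed ratios outside a set of dimension zero, and leave the remaining ratios open in general.

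## 2 Preliminary results

### 2.1 Notation and terminology

We write $\Sigma$ for the standard simplex in $\mathbb R^n$ and $e$ for the vector of ones. On a product of simplices, $\|\cdot\|$ is the largest 1-norm of a component, so the product has diameter at most 2. A sequence is *exponentially small* if it is at most $C\varrho^l$ for some $\varrho<1$. The constant $C$ may change from line to line.

### 2.2 AIMD matrices and the time between events

There are $n$ agents and $m$ resources, each of capacity one. On resource $c$, agent $i$ increases its share at rate $\alpha_{ci}/s_c$. Here $\alpha_c\in\Sigma$ has positive entries, and the *fill time* $s_c>0$ is the reciprocal of the speed of the resource.

At a capacity event, each agent $i$ in a set $S$, the *pattern*, multiplies its share by $\beta_{ci}\in[0,1)$. Let $D_{c,S}$ be diagonal, with entries $\beta_{ci}$ on $S$ and 1 elsewhere. The amount released and the state at the next event are

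$$R_{c,S}(x)=\sum_{i\in S}(1-\beta_{ci})x_i,\qquad A_{c,S}\,x=D_{c,S}\,x+R_{c,S}(x)\,\alpha_c .$$

Refilling takes time $s_cR_{c,S}(x)$. The matrices $A_{c,S}$ do not depend on $s_c$. The *full drop* is $F=\{1,\dots,n\}$. Fix $q\in(0,1)$ with $q\ge\beta_{ci}$ for all $c,i$, and put $\underline\alpha=\min\alpha_{ci}$.

**Lemma 1.**

a) $\|A_{c,S}z\|_1\le\|z\|_1$ for all $z$, and $\|A_{c,F}z\|_1\le q\|z\|_1$ if $e^\top z=0$.

b) For $x\in\Sigma$, we have $(A_{c,S}x)_i\ge\underline\alpha x_i$ and $(A_{c,F}x)_i\ge(1-q)\underline\alpha$.

*Proof.* Each $A_{c,S}$ is column stochastic, with diagonal entries at least $\underline\alpha$. The matrix $A_{c,F}-(1-q)\alpha_ce^\top$ is nonnegative, with column sums $q$. ∎

We denote by $x_c^*$ the fixed point of $A_{c,F}$ in $\Sigma$.

### 2.3 Invariant measures, ergodicity and dimension

**Definition 1** (Unique ergodicity). A Markov chain on a compact space is *uniquely ergodic* if it has a unique invariant probability measure $\pi$ and, from every initial state, its empirical measures converge weakly to $\pi$ almost surely.

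We use Frostman's lemma [9, Theorem 8.8] in the following form. If a Borel set $E\subset\mathbb R^m$ has Hausdorff dimension greater than $t>0$, then some probability measure with compact support in $E$ gives mass at most $Cr^t$ to every ball of radius $r$.

## 3 Races between resources

### 3.1 A model of coupled resources

We use the model of [5, Sections 3.1–3.2], with $m$ resources and $N\ge2$. Let $x_c(k)$ and $S_c(k)$ be the state and pattern of resource $c$ at its $k$th event, and let

$$\tilde x_c(k)=\frac1N\sum_{j=0}^{N-1}x_c(k-j).$$

*Event $k$ of round $l$* is the event numbered $lN+k$, where $0\le k<N$. Measured from the start of the round, its time is

$$t_{c,k}=s_c\sum_{j<k}R_{c,S_c(lN+j)}\big(x_c(lN+j)\big).\tag{1}$$

The round lasts $\max_c t_{c,N}$. A resource that finishes early waits at capacity, and all resources have event 0 of the next round together.

At its event $k$, resource $c$ *sees* the vector $v\in\Sigma^m$ with $v_c=\tilde x_c(lN+k)$ and, for $d\ne c$,

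$$v_d=\tilde x_d(lN+j_d),\qquad j_d=\#\{1\le j<N:\ t_{d,j}<t_{c,k}\}.\tag{2}$$

It then uses pattern $S$ with probability $\rho_{c,S}(v)$. As in [5], we always assume:

**(A)** The functions $\rho_{c,S}$ are Lipschitz on $\Sigma^m$, and $\rho_{c,F}\ge\delta>0$.

The motivating policies come from costs $f_i$ on $[0,1]^m$. Agents respond independently, agent $i$ with probability

$$\Xi\,\frac{\partial_cf_i(y)}{y_c},\qquad y=(v_{di})_d,\tag{3}$$

extended by continuity to $y_c=0$. Here $\Xi$ is a scaling constant.

The state at the start of round $l$ is $\zeta(l)=(x_c(lN-j))_{c,\,0\le j<N}\in Z=\Sigma^{mN}$. The partial averages used in [5] are a linear change of these coordinates. The *word* $\kappa(l)$ lists the $mN$ patterns of the round. It lies in a set $\mathcal K$ of size $Q=2^{nmN}$, and

$$\zeta(l+1)=\Gamma_{\kappa(l)}\zeta(l)$$

for linear maps $\Gamma_\kappa$ that do not depend on $s=(s_c)$. By Lemma 1 these maps are non-expansive on $Z$. The word $\kappa_F$ made of full drops contracts $Z$ by the factor $q$, and we call its fixed point $\zeta^*$. For a finite sequence $w$ of words, $\Gamma_w$ is the corresponding composition.

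We drive all trajectories by the same independent variables $U_{c,k}(l)$, $l\in\mathbb Z$, uniform on $[0,1)$. Cut $[0,1)$ into half-open intervals of lengths $\rho_{c,S}(v)$, in a fixed order with $F$ first, and choose the pattern whose interval contains $U_{c,k}(l)$. What an event sees of other resources is decided by patterns drawn strictly earlier. Going through the events in order of time therefore shows that exactly one word is consistent with these rules.

A round is *forced* if all its variables are below $\delta$. Its word is then $\kappa_F$ from every state. Rounds are forced independently, with probability $p=\delta^{mN}$.

### 3.2 Races and coalescence

The sum in (1) is a linear form $L_{c,w}(\zeta)$ in the state at the start of the round, where $w$ lists the $k$ patterns used so far. On $Z$ it is $N$-Lipschitz, with values in $[0,N]$. If $w$ contains a non-empty pattern, the first such pattern acts on the newest entry $x_c$ of $\zeta$, so

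$$L_{c,w}(\zeta)\ge(1-q)\min_ix_{ci}.\tag{4}$$

A *race function* is a function

$$h(\zeta,s)=s_cL_{c,w}(\zeta)-s_dL_{d,w'}(\zeta),$$

where $c\ne d$, the lists $w,w'$ have lengths between 1 and $N-1$, and at least one of them contains a non-empty pattern. There are finitely many race functions, and their signs determine the indices (2) for every word. The *margin* is $\Delta(\zeta,s)=\min_h|h(\zeta,s)|$.

**Definition 2** (Frozen chain). The chain *frozen at* $\zeta^\circ\in Z$ follows the rules of Section 3.1, except that the times in (2) are always computed as $s_cL_{c,w}(\zeta^\circ)$. Averages are still computed from the actual state. We call the original chain the *true* chain.

**Definition 3** (Coalescence). A chain *coalesces* if it has a stationary trajectory $(\hat\zeta(l),\hat\kappa(l))_{l\in\mathbb Z}$ with the following properties. The state $\hat\zeta(l)$ is a fixed function of the variables of the preceding rounds. Moreover, there is a random time $\sigma$, with exponentially small tail, such that every trajectory started at round 0 has $\kappa(l)=\hat\kappa(l)$ for all $l\ge\sigma$.

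Let $\xi(l)$ be the trajectory with $\xi(0)=\zeta^*$, and put $\vartheta=q^{p/2}$.

**Lemma 2.**

a) Every frozen chain coalesces. So does the true chain when $m=1$.

b) The true chain coalesces if $\Delta(\xi(l),s)>0$ almost surely for each $l$, and $\mathbb P(\Delta(\xi(l),s)\le\vartheta^l)$ is exponentially small.

c) A chain that coalesces is uniquely ergodic, and expectations of Lipschitz functions of $\zeta(l)$ converge exponentially, uniformly in the initial state. If $\phi(\zeta,\kappa)$ is continuous in $\zeta$, its averages along the chain converge almost surely to $\mathbb E\,\phi(\hat\zeta(0),\hat\kappa(0))$.

*Proof.* a), b) Let $\nu_l$ count the forced rounds among $0,\dots,l-1$, and put $\varepsilon_l=\varepsilon q^{\nu_l}$. Let $\mathcal V(\zeta)$ be the set of vectors $(\tilde x_d(lN+j_d))_d$ obtained from $\zeta$ using any word and any indices $0\le j_d<N$. There are at most $QN^m$ of them, and each is 1-Lipschitz in $\zeta$. Let $C_0=2N\max_cs_c$, and let $C_1$ be a Lipschitz constant for the interval endpoints as functions of $v$. Call round $l$ *unsafe* if

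1. $\Delta(\xi(l),s)\le C_0\varepsilon_l$, or
2. some $U_{c,k}(l)$ is within $C_1\varepsilon_l$ of an endpoint belonging to $c$ and some $v\in\mathcal V(\xi(l))$.

In case a), the indices (2) do not depend on the state, and we omit the first condition.

In a safe round, the word used by $\xi$ is consistent for every state within $\varepsilon_l$ of $\xi(l)$. Such a state therefore uses that word, and ends within $\varepsilon_{l+1}$ of $\xi(l+1)$.

Since $\xi(l)$ and $\varepsilon_l$ depend only on earlier rounds, the second condition has probability at most $C\,\mathbb E\varepsilon_l=C\varepsilon(1-p+pq)^l$. For $\varepsilon\le1/C_0$, the first has probability at most

$$\mathbb P(\nu_l<pl/2)+\mathbb P(\Delta(\xi(l),s)\le\vartheta^l),$$

which is exponentially small. For fixed $l$, the probability of each condition tends to zero with $\varepsilon$. By dominated convergence, we can fix $\varepsilon$ so that all rounds are safe with probability at least $1/2$.

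Choose $M\ge1$ with $2q^M\le\varepsilon$. A *trial* at round $l$ succeeds if rounds $l,\dots,l+M-1$ are forced and the copy of $\xi$ started at round $l+M$ has no unsafe round. On success, all trajectories started at round $l$ use the same words forever. Success has probability at least $p^M/2$.

A failure is recognised at the end of some round, and the probability that this is the $j$th round of the trial is exponentially small in $j$. Start a trial at round 0, and a new one after each failure. The start $\sigma$ of the first successful trial is a geometric sum of independent, identically distributed delays with exponentially small tails. It therefore has an exponentially small tail.

By ergodicity of the shift, trials almost surely succeed at infinitely many negative rounds $l_0$. Let $\hat\kappa(l)$ be the common word in round $l$ of trajectories started at any successful $l_0\le l$. The nested compact sets $\Gamma_{\hat\kappa(l-1)}\cdots\Gamma_{\hat\kappa(l_0)}Z$ shrink to a point $\hat\zeta(l)$ as $l_0\to-\infty$. We have $\hat\zeta(l+1)=\Gamma_{\hat\kappa(l)}\hat\zeta(l)$, and the chain started from $\hat\zeta(l_0)$ uses the words $\hat\kappa$. This is the required stationary trajectory.

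c) For $l\ge\sigma$ we have $\|\zeta(l)-\hat\zeta(l)\|\le2q^{\nu_l-\nu_\sigma}$. Hence the distance tends to zero almost surely, and its mean is at most $2\,\mathbb P(\sigma>l/2)+2(1-p+pq)^{\lfloor l/2\rfloor}$. The remaining claims follow from Birkhoff's theorem for the stationary trajectory. ∎

**Remark 1.** For a fixed word, the length of a round is continuous in $\zeta$. So is the integral over the round of any continuous function of the instantaneous shares. The mean round length is positive. Thus coalescence also makes *real-time* averages converge almost surely to limits that do not depend on the initial state.

### 3.3 Loss of ergodicity with three or more resources

Let $m\ge3$. We use a *clock* $b$, a *gate* $g$, and $m-2$ *memory resources*, each denoted by $a$. There are two agents, and every $\alpha_c$ is $(\frac12,\frac12)$. Write $z_c=x_{c2}$ and $\tilde z_c=\tilde x_{c2}$. Agent 2 will always respond, so the only patterns are $F$ and the *skip* $K=\{2\}$.

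**The clock and the gate:** All their decrease factors are $\frac12$, and $s_b=1$. The patterns act by

$$F(z)=\tfrac12z+\tfrac14,\qquad K(z)=\tfrac34z,$$

and release $\frac12$ and $\frac12z$ respectively. Put

$$\eta=\frac1{16N^2},\qquad\theta=\frac1N\sum_{i=1}^NF^i(0),\qquad\theta'=\theta-\frac1{16N}.$$

Then $0<\theta'<\theta<\frac12$, and the clock has the following property.

**(B)** Suppose $\tilde z_b(k)<\eta$ and $0\le j\le N$. If $j=N$ and the patterns at $k,\dots,k+N-1$ are all $F$, then $\tilde z_b(k+j)\ge\theta$. Otherwise $\tilde z_b(k+j)\le\theta'$.

To see this, first let the window at $k$ be zero. Since $K\le F$ and both maps are increasing, $z_b(k+i)\le F^i(0)\le\frac12$. With $N$ full drops the average is $\theta$. A skip lowers one term by at least $\frac18$, because $F-K\ge\frac18$ on $[0,\frac12]$. If $j<N$, the term $F^N(0)\ge\frac14$ is missing. In both cases the average is at most $\theta-1/(8N)$. In general the entries of the window lie in $[0,N\eta)$, which raises later averages by between 0 and $N\eta=1/(16N)$. This proves (B).

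Choose $J$ with $(3/4)^{(J-1)N}<\eta/2$, put $\iota=\frac18(3/4)^{JN}$, and take any $s_g>2N(4/3)^N/\iota$.

**The memory resources:** Take $s_a=1$ and

$$1-\beta_{a1}=u_1=\frac N{2N-1},\qquad1-\beta_{a2}=u_2=\frac N{2N+1}.$$

A full drop acts on $z_a$ as an increasing affine contraction with fixed point $z^*=(2N+1)/(4N)$. A skip multiplies $z_a$ by $1-u_2/2$. Thus both patterns preserve $\{z_a<z^*\}$, and a full drop preserves $\{z_a\ge z^*\}$.

After a full drop, refilling takes time $u_1(1-z_a)+u_2z_a$. This is strictly decreasing in $z_a$ and equals $\frac12$ at $z^*$. Since $(N-2)u_1<(N-1)/2$, we obtain:

**(C)** Suppose $a$ has used only full drops before its event $k<N$ of round $l$. Then $t_{a,k}>(N-1)/2$ if and only if $k=N-1$ and $z_a(lN)<z^*$.

**The costs:** Choose smooth monotone functions from $[0,1]$ to $[0,1]$ as follows.

| Function | Equal to 1 on | Equal to 0 on |
|---|---|---|
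| $\chi$ | $[0,\eta/2]$ | $[\eta,1]$ |
| $\psi$ | $[0,\eta]$ | $[1/(4N),1]$ |
| $\omega$ | $[2\iota,1]$ | $[0,\iota]$ |
| $\varphi$ | $[\theta,1]$ | $[0,\theta']$ |

With $Y=\frac12\sum_ay_a^2$ and $G(y_g)=\int_0^{y_g}t\,\omega(1-t)\,dt$, define

$$H(y)=\tfrac B2y_b^2+\chi(1-y_b)G(y_g)+Y\varphi(1-y_b)\psi(1-y_g),$$

$$f_1(y)=\tfrac12\sum_cy_c^2-\lambda H(y),\qquad f_2(y)=\tfrac12\sum_cy_c^2 .$$

Use policy (3) with $\Xi=1$. Agent 2 always responds. Agent 1, whose averages are $y_c=1-\tilde z_c$, skips with probabilities

$$\begin{aligned}
P_a&=\lambda\,\varphi(\tilde z_b)\psi(\tilde z_g),\\
P_g&=\lambda\big[\chi(\tilde z_b)\omega(\tilde z_g)-Y\varphi(\tilde z_b)\psi'(\tilde z_g)/y_g\big],\\
P_b&=\lambda\big[B-\chi'(\tilde z_b)G(y_g)/y_b-Y\varphi'(\tilde z_b)\psi(\tilde z_g)/y_b\big].
\end{aligned}$$

These are smooth, because $\chi',\varphi',\psi'$ vanish near 1. We have $P_a\ge0$, and $P_g\ge0$ since $\psi'\le0$. Fix $B$ so large that $P_b\ge\lambda$. For all small $\lambda>0$, the three probabilities are at most $\frac12$ and $f_1$ is strongly convex. We take such a $\lambda$, so (A) holds.

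For a set $I$ of memory resources, define the set of initial states

$$Z_I=\{\zeta(0):\ z_g(0)\ge\tfrac14,\ \text{ and }z_a(0)<z^*\text{ exactly for }a\in I\}.$$

Call round $l\ge1$ *armed* if $\tilde z_g(lN)<1/(4N)$ and the clock uses $F$ at the events numbered $lN-1,\dots,lN+N-2$.

**Lemma 3.** Consider either the true chain started in $Z_I$, or a chain frozen at a point of $Z_I$ and started with $z_g(0)\ge\frac14$. In every round $l\ge0$:

a) The other resources see $\tilde z_g(lN)$. The gate sees $\tilde z_b(lN)$ at event 0, and $\tilde z_b(lN+N-1)$ at its other events.

b) The term containing $Y$ vanishes in $P_g$ at every gate event, and in $P_b$ at every clock event.

c) If $a\in I$, then $P_a=\lambda\psi(\tilde z_g(lN))$ at event $N-1$ of an armed round. In all other cases $P_a=0$.

*Proof.* a) We claim that $z_g(k)\ge(3/4)^N\iota$ for all $k\ge0$. Each step multiplies $z_g$ by at least $\frac34$, which settles $k\le N$. A full drop leaves $z_g\ge\frac14$. A skip requires $\tilde z_g>\iota$, because $\omega$ and $\psi'$ vanish on $[0,\iota]$. Some entry of the window then exceeds $\iota$, and the claim follows.

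By the choice of $s_g$, we get $t_{g,1}>N$ in both chains. All events of the other resources in the round occur before time $N$.

b) We treat the gate by induction on its event number $k$. If $\tilde z_g(k)\ge1/(4N)$, then $\psi'=0$. Otherwise $z_g(k)<\frac14$, so $k\ge1$ and the preceding pattern was a skip. By induction, that skip had probability $\lambda\chi\omega$, so the gate then saw $\tilde z_b<\eta$. By a), the clock index it sees has since advanced by $0$, $1$ or $N-1$. Each is less than $N$, so (B) gives $\varphi=0$. This completes the induction.

For the clock, if $\tilde z_g(lN)\ge1/(4N)$ then $\psi=0$. Otherwise $l\ge1$ and the gate skipped at event number $lN-1$, so $\tilde z_b(lN-1)<\eta$. By (B), none of $\tilde z_b(lN),\dots,\tilde z_b(lN+N-1)$ lies in $(\theta',\theta)$. Hence $\varphi'=0$.

c) The same application of (B) shows that $P_a=0$ unless the round is armed and $a$ sees $\tilde z_b(lN+N-1)$. In that case $\varphi=1$. In an armed round $t_{b,N-1}=(N-1)/2$. Applying (C) event by event, $a$ uses $F$ at events $0,\dots,N-2$. At event $N-1$, it sees $\tilde z_b(lN+N-1)$ exactly when the state used to compute the times has $z_a<z^*$.

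For the frozen chain this means $a\in I$. For the true chain it means the same, by induction on $l$: a resource in $I$ stays below $z^*$, while any other uses only $F$ and stays at or above $z^*$. ∎

**Theorem 1.** For all $m\ge3$, $N\ge2$ and sufficiently small $\lambda>0$, the network above satisfies (A) and has exactly $2^{m-2}$ ergodic invariant probability measures $\pi_I$. Their mean allocations are pairwise different:

$$\int z_a\,d\pi_I<z^*\quad(a\in I),\qquad\int z_a\,d\pi_I=z^*\quad(a\notin I).$$

From every state in $Z_I$, a set with non-empty interior in $Z$, the empirical measures converge almost surely to $\pi_I$.

*Proof.* Freeze the chain at a point of $Z_I$. By Lemma 2 it coalesces; let $\pi_I$ be its invariant measure. Lemma 3 determines every decision without reference to event times. Hence the true and frozen chains have the same trajectories from $Z_I$, which proves the last assertion.

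Now consider the stationary trajectory of the frozen chain. Forced rounds occur arbitrarily far in the past and leave $z_g\ge\frac14$, so Lemma 3 applies at all times. A resource $a\notin I$ never skips, and so $z_a\equiv z^*$.

For $a\in I$, both patterns shrink $\max(z_a-z^*,0)$ by a fixed factor, so $z_a\le z^*$ at all times. To see that skips occur, consider the following decisions.

1. For $J$ rounds, the clock skips and the gate uses $F$. Afterwards $\tilde z_b<\eta/2$, and all entries of the gate's window are at least $\frac14$.
2. For $J$ more rounds both skip, except that the clock uses $F$ at its very last event. Throughout, the gate sees $\tilde z_b<\eta/2$ and $\tilde z_g\ge2\iota$, so $P_g=\lambda$. Afterwards $\tilde z_g<\eta$.
3. For one round, the clock uses $F$. This round is armed and $\psi=1$. Resource $a$ skips at event $N-1$.

Each prescribed decision has conditional probability at least $\lambda$. By ergodicity of the shift, $a$ almost surely skips arbitrarily far in the past. Therefore $z_a<z^*$ at all times, and the means are as stated.

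The stationary trajectory thus lies in $Z_I$ after every forced round, so it is also a trajectory of the true chain. Hence $\pi_I$ is invariant for the true chain. It is ergodic because the stationary trajectory is a factor of an i.i.d. sequence.

Finally, every trajectory of the true chain lies in some $Z_I$ after its first forced round. Its empirical measures then converge to that $\pi_I$, so there are no other ergodic invariant measures. ∎

**Comment:** A memory resource reads the sign of $z_a-z^*$ by racing the clock, and its response preserves that sign. The gate prevents a response at any other moment. If $z_a(0)\ne z^*$, the decisive race is never tied, so the dependence on the initial state is not caused by the rule for simultaneous events. The Lipschitz constants of the policy are $O(\lambda)$, so no smallness condition on them restores ergodicity.

### 3.4 Ergodicity for typical fill times

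If a sequence $w$ of words contains $\kappa_F$, let $\zeta_w$ be the fixed point of $\Gamma_w$ in $Z$. Call $s$ *resonant* if $h(\Gamma_u\zeta_w,s)=0$ for some such $w$, some finite (possibly empty) sequence $u$, and some race function $h$. By Lemma 1 b) and (4), each $h(\Gamma_u\zeta_w,\cdot)$ is a non-zero linear form. Resonant vectors therefore lie in countably many hyperplanes.

**Lemma 4.** Let $s^0$ be non-resonant, $J\ge1$ and $\eta>0$. There are $\varepsilon>0$ and $l_0$ with the following property. For every $\zeta_0\in Z$, every sequence of words $(\kappa_j)$, with $\zeta_{j+1}=\Gamma_{\kappa_j}\zeta_j$, and every $l\ge l_0$,

$$\#\big\{j<l:\ \Delta(\zeta_j,s^0)\le\varepsilon,\ \ \kappa_F\in\{\kappa_j,\dots,\kappa_{j+J-1}\}\big\}\le\eta l .$$

*Proof.* The map $\Theta(\zeta;\kappa_0,\kappa_1,\dots)=(\Gamma_{\kappa_0}\zeta;\kappa_1,\kappa_2,\dots)$ is continuous on the compact space $Z\times\mathcal K^{\mathbb N}$. Let $\mathcal C$ be the set of sequences with $\kappa_F$ among their first $J$ words, and let $X_\varepsilon=\{\Delta(\cdot,s^0)\le\varepsilon\}\times\mathcal C$. This set is closed.

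Suppose the lemma fails. Take violating orbits with $\varepsilon\to0$ and $l\to\infty$. A weak limit $\mu$ of their empirical measures is $\Theta$-invariant and has $\mu(X_\varepsilon)\ge\eta$ for every $\varepsilon>0$. Hence $\mu(X_0)\ge\eta$.

For some race function $h$, there is therefore a linear subspace $V\subset\ker h(\cdot,s^0)$ such that $X=(V\cap Z)\times\mathcal C$ has positive measure. Choose such a $V$ of least dimension. By Poincaré recurrence, $\mu(X\cap\Theta^{-k}X)>0$ for some $k\ge J$. Splitting by the first $k$ words gives a sequence $w$, containing $\kappa_F$, with

$$\mu\big((V\cap\Gamma_w^{-1}V\cap Z)\times\mathcal C\big)>0.$$

Minimality gives $\Gamma_wV\subset V$. The contraction $\Gamma_w$ thus maps the non-empty compact set $V\cap Z$ into itself, so $\zeta_w\in V$. Then $h(\zeta_w,s^0)=0$, contrary to non-resonance. ∎

**Theorem 2.** Fix $m\ge2$, $N\ge2$, the parameters $\alpha_{ci},\beta_{ci}$, and a policy satisfying (A). The chain coalesces for all $s\in(0,\infty)^m$ outside a set of Hausdorff dimension at most $m-1$. For these $s$, it is uniquely ergodic, it converges exponentially in the sense of Lemma 2 c), and its real-time averages do not depend on the initial state. For $m=2$, the exceptional ratios of fill times form a set of dimension zero.

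*Proof.* Write $\xi^s$ for the trajectory from $\zeta^*$ with fill times $s$, and put

$$\Pi_l(s)=\mathbb P\big(\Delta(\xi^s(l),s)\le\vartheta^l\big).$$

For non-resonant $s$, every margin $\Delta(\xi^s(l),s)$ is positive. Let $E$ be the Borel set of non-resonant $s$ for which $\Pi_l(s)$ is not exponentially small. By Lemma 2 and Remark 1, it suffices to show that $E$ has dimension at most $m-1$.

Suppose not. Frostman's lemma gives $\gamma>0$ and a probability measure $\mu$, with compact support in $E$, that gives balls of radius $r$ mass at most $Cr^{m-1+\gamma}$. Covering by balls shows that the $r$-neighbourhood of any hyperplane has mass at most $Cr^\gamma$.

Choose $\eta\in(0,1)$, and then $J$, such that

$$Q^{2\eta}\big(\vartheta\,\underline\alpha^{-N\eta}\big)^\gamma<1,\qquad(1-p)^J<\eta.\tag{5}$$

Take $s^0$ in the support of $\mu$, and take $\varepsilon,l_0$ from Lemma 4. Let $O$ be a ball about $s^0$ on which $|h(\zeta,s)-h(\zeta,s^0)|\le\varepsilon$ for all $h$ and $\zeta$.

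Let $\mathcal G_l$ be the event that

- at most $\eta l$ indices $j<l$ have no forced round among $j,\dots,j+J-1$, and
- one of the last $\lfloor\eta l\rfloor$ rounds before $l$ is forced.

Its complement has exponentially small probability. For the first condition, apply Hoeffding's inequality to each residue class modulo $J$.

Fix $l\ge l_0$ and values of the driving variables in $\mathcal G_l$. As $s$ ranges over $O$, the sequences of the first $l$ words of $\xi^s$ form a tree with at most $Q$ children per node. A node $u$ determines the state $\Gamma_u\zeta^*$, independently of $s$. If $\Delta(\Gamma_u\zeta^*,s^0)>\varepsilon$, no race function changes sign on $O$, so the node has only one child. By Lemma 4 and the first condition in $\mathcal G_l$, each path contains at most $2\eta l$ branching nodes. The tree therefore has at most $Q^{2\eta l}$ leaves.

By Lemma 1 b) and the second condition in $\mathcal G_l$, all current shares at a leaf are at least $(1-q)\underline\alpha^{1+N\eta l}$. By (4), each race function at that leaf, as a linear form in $s$, has a coefficient of modulus at least $(1-q)^2\underline\alpha^{1+N\eta l}$. The set

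$$\{s\in O:\ \Delta(\xi^s(l),s)\le\vartheta^l\}$$

thus lies within distance $C(\vartheta\underline\alpha^{-N\eta})^l$ of at most $CQ^{2\eta l}$ hyperplanes. Fubini's theorem gives

$$\int_O\Pi_l\,d\mu\le\mathbb P(\mathcal G_l^{\,c})+CQ^{2\eta l}\big(\vartheta\underline\alpha^{-N\eta}\big)^{\gamma l}.$$

By (5), this is at most $C\varrho^{2l}$ for some $\varrho<1$. Hence $\sum_l\varrho^{-l}\Pi_l(s)<\infty$ for $\mu$-almost every $s\in O$. This is impossible, since $\mu(O)>0$ and $\mu$ is carried by $E$.

Finally, multiplying all fill times by a constant does not change the chain. The exceptional set is therefore a cone, and for $m=2$ its set of ratios has dimension zero. ∎

**Comment:** The bound $m-1$ cannot be lowered for $m\ge3$, even if one asks only for unique ergodicity. The three-resource network of Theorem 1 works whenever $s_a=s_b$ and $s_g/s_b$ is large. Adding $m-3$ uncoupled resources that always use $F$ gives failure on a relatively open subset of a hyperplane.

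## 4 The case of two resources

With two resources, races can already affect the service delivered in real time. The following example uses a policy in which the agents on one resource respond together or not at all, as (A) allows.

**Proposition 1.** There is a network with $m=n=N=2$, satisfying (A), in which the long-run real-time utilisation of one resource depends on the initial state.

*Proof.* Take the parameters of $a$ and $b$ from Section 3.3 with $N=2$. Let $b$ use $F$ or $K$ with probability $\frac12$ each. Let $a$ use the empty pattern with probability $\frac12\psi(\tilde z_b)$, and $F$ otherwise.

Start two trajectories with the same window for $b$, with $z_b(0)\le\frac12$. The *early* one has $z_a(0)>z^*$, and the *late* one has $z_a(0)<z^*$. These three inequalities persist, and $z_a\to z^*$ in both.

After a skip, $b$ refills in time at most $\frac14$. After a full drop, $a$ needs at least $\frac25$. So the two trajectories see different averages of $b$ only when both resources begin the round with $F$. At event 1 of such a round, the late trajectory sees $\tilde z_b(2l+1)\ge\frac18$ and uses $F$. The early one sees $\tilde z_b(2l)$ and uses the empty pattern with probability $\frac12\psi(\tilde z_b(2l))$.

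Each trajectory agrees with the chain frozen at its initial state, so its averages converge by Lemma 2. For the late trajectory, let $\bar n$ be the mean number of full drops of $a$ per round, and $\bar\tau$ the mean round length. Then $\bar n\le2\bar\tau$. The early trajectory has $\bar n-d$ full drops per round, where $d$ is the frequency of rounds with different words. We have $d>0$, because $J$ rounds of skips by $b$ make $\psi=1$.

Up to errors tending to zero, rounds with equal words have equal lengths. A round with different words lasts 1 in the late trajectory and at least $\frac12$ in the early one. It lasts 1 in both if the second pattern of $b$ is $F$, which happens independently with probability $\frac12$. The early mean round length is therefore at least $\bar\tau-d/4$, and

$$\frac{\bar n-d}{\bar\tau-d/4}<\frac{\bar n}{\bar\tau}.$$

Thus the early trajectory has fewer full drops per unit time. In the limit, each full drop leaves an unused triangle of area $\frac18$, and $a$ is otherwise at capacity. Its utilisation is strictly higher in the early trajectory. ∎

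In this example the probability of the word $\kappa_F$ jumps across $z_a=z^*$ whenever $\psi(\tilde z_b)>0$. This is the discontinuity mentioned in the introduction.

The state at the barriers is nevertheless uniquely ergodic here, for a general reason. Say that $a$ is *at rest* if every entry of its window is $x_a^*$. In Theorem 1, an invariant measure with a resource at rest coexists with other invariant measures. This needs three resources.

**Proposition 2.** Let $m=2$, assume (A), and let the fill times be arbitrary. If some invariant measure $\pi$ has resource $a$ at rest almost surely, then the chain is uniquely ergodic.

*Proof.* Let $\mathbf P$ be the one-event kernel for the window of the other resource $b$ under the policy $\rho_{b,S}(x_a^*,\cdot)$. By Lemma 2 with $m=1$, the kernel $\mathbf P^N$ has a unique invariant measure. This is the marginal $\pi_b$ of $\pi$, and by uniqueness it is also $\mathbf P$-invariant. By continuity of the policy, its support $W$ is closed under transitions of positive probability. Repeated full drops show that $W$ contains the rest window of $b$.

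Every pattern $S$ other than $F$ and $\emptyset$ moves $x_a^*$. Under $\pi$, at event 0, resource $a$ sees a window of $b$ with law $\pi_b$. By continuity, $\rho_{a,S}(x_a^*,\tilde x_b)=0$ for all such $S$ and all windows in $W$. Along the trajectory $\xi$ from $\zeta^*$, therefore, $a$ stays at rest and $b$ follows $\mathbf P$ within $W$. The empirical measures of $\xi$ converge to $\pi$.

Now repeat the trial argument of Lemma 2, using only the second condition for an unsafe round. In a safe round, take a state within $\varepsilon_l$ of $\xi(l)$ and go through its events in order. Whatever that order is, each event sees a vector within $\varepsilon_l$ of some $(x_a^*,\tilde x_b)$ occurring along $\xi$ in that round. Hence $b$ makes the same decisions as in $\xi$, and $a$ uses only $F$ or $\emptyset$. The state ends within $\varepsilon_{l+1}$ of $\xi(l+1)$.

After the first successful trial, every trajectory is thus asymptotic to a copy of $\xi$. Its empirical measures converge to $\pi$, which is therefore the only invariant measure. ∎

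## 5 Conclusions and Future Work

A barrier, Lipschitz drop probabilities and a positive chance of a full drop do not suffice to make coupled AIMD networks ergodic. With three or more resources, the order of capacity events can preserve part of the initial state forever, even for strongly convex costs and weak coupling. For any fixed policy, this requires fill times from a set of codimension at least one.

Two questions remain. We do not know whether, with two resources, the state at the barriers is uniquely ergodic for every ratio of fill times. We also do not know whether unique ergodicity can fail when every pattern has positive probability, since the construction in Theorem 1 uses probabilities that vanish.

## References

[1] S. E. Alam, F. Wirth, J. Y. Yu, and R. Shorten. The convergence of finite-averaging of AIMD for distributed heterogeneous resource allocations. arXiv:2001.08083, 2020.

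[2] M. F. Barnsley, S. G. Demko, J. H. Elton, and J. S. Geronimo. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. *Ann. Inst. H. Poincaré Probab. Statist.*, 24(3):367–394, 1988.

[3] A. A. Borovkov and S. G. Foss. Stochastically recursive sequences and their generalizations. *Siberian Adv. Math.*, 2(1):16–81, 1992.

[4] M. Corless, C. King, R. Shorten, and F. Wirth. *AIMD Dynamics and Distributed Resource Allocation*. SIAM, 2016.

[5] P. Ferraro, J. Y. Yu, R. Ghosh, S. E. Alam, J. Marecek, F. Wirth, and R. Shorten. On unique ergodicity of coupled AIMD flows. arXiv:2209.13273, 2022. Also published in *International Journal of Control*.

[6] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 108:377–428, 1963.

[7] J. P. Gaivão. Hausdorff dimension of the exceptional set of interval piecewise affine contractions. arXiv:2211.14140, 2022.

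[8] J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

[9] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[10] A. Nogueira, B. Pires, and R. A. Rosales. Topological dynamics of piecewise λ-affine maps. *Ergodic Theory Dynam. Systems*, 38(5):1876–1893, 2018.

[11] F. Wirth, S. Stüdli, J. Y. Yu, M. Corless, and R. Shorten. Nonhomogeneous place-dependent Markov chains, unsynchronised AIMD, and optimisation. *J. ACM*, 66(4):24:1–24:37, 2019.
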